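# A pigeonhole proof that naive Bayes is optimal on single-example concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

The naive Bayes classifier can make every decision correctly even when the features are dependent given the class. Rish, Hellerstein and Thathachar proved that this happens whenever equally likely examples with nominal features are divided into two classes, one of which contains a single example. We give a simpler proof of their theorem. The single example minimizes the score of the opposite class, and a minimum cannot exceed an average. This observation replaces both the calculation of that class's marginals and the product inequality in the original proof. We then show that some assumption on the distribution of examples is necessary, and that uniformity can be weakened to independence of the features.

## 1. Introduction

Naive Bayes scores each class by multiplying its prior by the class-conditional probabilities of the observed feature values. These scores may be poor probability estimates, but a correct decision only requires the true class to score highest. Domingos and Pazzani (1997) developed this point and proved that naive Bayes is optimal for Boolean conjunctions and disjunctions on equally likely examples. Zhang et al. (2000) characterized the linearly separable Boolean functions that it learns in the uniform setting, and showed that learnability depends on the sampling distribution.

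Rish et al. (2001, Theorem 1) extended the conjunction result to arbitrary finite domains: naive Bayes is optimal when one of two classes consists of exactly one example. This is the leading result of their report, and the one that we reprove.

Both earlier optimality proofs calculate the marginals of the large class and then estimate their product. We show that neither step is needed. It is enough to know *where* the score of the large class is smallest. We know of no earlier use of this argument for the theorem.

Section 3 gives the proof, which relies on no cited result. Section 4 examines the assumption on the distribution of examples.

## 2. Definitions and Background

Let $X_1,\dots,X_n$ be features with finite domains $D_1,\dots,D_n$ of arbitrary sizes $k_1,\dots,k_n$. An *example* is a point $\mathbf x=(x_1,\dots,x_n)$ of $\Omega=D_1\times\cdots\times D_n$, and $N=|\Omega|$. The class is $C\in\{0,1\}$. We abbreviate $P(C=c)$ to $P(c)$, $P(X_i=x_i)$ to $P(x_i)$, and $P(X_i=x_i\mid C=c)$ to $P(x_i|c)$. Both classes are taken to have positive probability, since otherwise there is nothing to decide.

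The *naive Bayes* classifier gives $\mathbf x$ the class with the larger score

$$f_c(\mathbf x)=P(c)\prod_{i=1}^n P(x_i|c).$$

A product of probability distributions is a probability distribution, so

$$\sum_{\mathbf x\in\Omega}f_c(\mathbf x)=P(c). \tag{1}$$

As in Rish et al. (2001), the scores use the true probabilities rather than sample estimates. A classifier is *optimal* if no classifier has a smaller probability of error. When the class is a function of the example, this smallest probability, the *Bayes risk*, is zero.

## 3. Naive Bayes on single-example concepts

Rish et al. take the examples to be equally likely. They do so inside their proof, where they set $P(0)=1/N$ and obtain the marginals by counting. We put the assumption in the statement, because it cannot simply be dropped (see Section 4).

**Theorem 1** (Rish et al., 2001) *Let all examples be equally likely. Suppose that one example $\mathbf x^0$ has class 0 and all others have class 1. Then naive Bayes classifies every example correctly, without ties, and is therefore optimal.*

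**Proof.**

*Class 1: $\mathbf x\ne\mathbf x^0$.* Some feature value of $\mathbf x$ never occurs in class 0, while all of them occur in class 1, namely in $\mathbf x$ itself. Hence $f_0(\mathbf x)=0<f_1(\mathbf x)$.

*Class 0: $\mathbf x=\mathbf x^0$.* Every $P(x_i^0|0)$ equals 1, so $f_0(\mathbf x^0)=P(0)=1/N$. The values of any one feature occur equally often in $\Omega$, and class 1 is $\Omega$ with $\mathbf x^0$ deleted. So each $x_i^0$ is the rarest value of its feature in class 1, and hence $\mathbf x^0$ minimizes $f_1$. By (1), the $N$ values of $f_1$ sum to $P(1)<1$, so the smallest is less than $1/N$:

$$f_1(\mathbf x^0)<\frac1N=f_0(\mathbf x^0). \qquad\blacksquare$$

Exchanging the class names gives the same result when class 1 is the single example.

The division into two cases, and the easy first case, follow the earlier proofs. The simplification is in the second case. There, Rish et al. calculate $P(x_i^0|1)=(N/k_i-1)/(N-1)$ and reduce the decision rule to

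$$(N-1)^{n-1}>\prod_{i=1}^n\left(\frac N{k_i}-1\right).$$

They then establish the identity $\prod_i(N/k_i)=N^{n-1}$, use it to rescale both sides, and compare the remaining factors. For Boolean features, Domingos and Pazzani calculate the corresponding marginal $(2^{n-1}-1)/(2^n-1)$, bound it by $1/2$, and multiply the bounds. The proof above needs neither a formula nor a numerical bound for these marginals, and the domain sizes $k_i$ never appear in it.

## 4. Naive Bayes on non-uniform distributions

Does Theorem 1 hold for every distribution of examples? It does not, even if every example has positive probability and each feature separately is uniform. Take two binary features, let $\mathbf x^0=(0,0)$, and give the examples $(0,0),(0,1),(1,0),(1,1)$ the probabilities $0.1,\,0.4,\,0.4,\,0.1$. Then

$$f_1(\mathbf x^0)=\frac9{10}\left(\frac49\right)^2=\frac8{45}>\frac1{10}=f_0(\mathbf x^0),$$

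so naive Bayes misclassifies $\mathbf x^0$ although the Bayes risk is zero.

Uniformity can nevertheless be relaxed. For this we use the factor-by-factor bound of Domingos and Pazzani, replacing their constant $1/2$ by the unconditional marginal. In this form, their bound also needs no counting.

**Theorem 2** *Suppose that $\mathbf x^0$ has class 0, that all other examples have class 1, and that*

$$\prod_{i=1}^nP(x_i^0)\le P(\mathbf x^0). \tag{2}$$

*Then naive Bayes correctly classifies every example of positive probability, without ties. In particular, it is optimal whenever the features are unconditionally independent.*

**Proof.** The first case in the proof of Theorem 1 applies unchanged to every $\mathbf x\ne\mathbf x^0$ of positive probability. For $\mathbf x^0$, note that $P(x_i^0)$ is a weighted average of $P(x_i^0|1)$ and $P(x_i^0|0)=1$. Hence $P(x_i^0|1)\le P(x_i^0)$, and (2) gives

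$$f_1(\mathbf x^0)\le P(1)P(\mathbf x^0)<P(\mathbf x^0)=f_0(\mathbf x^0).$$

Independent features satisfy (2) with equality. $\blacksquare$

## 5. Conclusions

The optimality of naive Bayes on single-example concepts follows from the pigeonhole principle. Deleting one of $N$ equally likely examples makes each of its feature values the rarest among those that remain. The remaining class therefore gives that example its lowest score, which is below $1/N$, while the example's own class gives it exactly $1/N$. Optimality persists for independent features with arbitrary marginals, but not for arbitrary joint distributions.
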